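# Necessary and Sufficient Design Conditions for Model Selection with a Data-Oriented Penalty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study selection among a fixed number of nested linear regression models by minimizing the residual sum of squares plus a penalty $C_n$ per variable. The design is nonrandom, and the errors are independent with zero means and bounded $r$th moments, $r\ge2$. Bai, Rao and Wu proved that a certain data-dependent $C_n$ is strongly consistent when $r=3$ and all eigenvalues of $X_n'X_n$ are of order $n$, under further conditions on the design and the variances.

We find the necessary and sufficient condition on the design for some data-dependent penalty to be strongly consistent over the whole error class. One explicit penalty, which does not involve $r$, is strongly consistent whenever this condition holds. The corresponding condition for nonrandom penalties is also found, and it is strictly stronger. For bounded designs with eigenvalues of order $n$, the new penalty can be constructed so that its error probability is eventually within $e^{-\sqrt n}$ of that of the best penalty chosen with knowledge of the true model. The main tool is an exact strong law for least squares under an arbitrary design.

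*AMS Subject Classification:* 62J05, 62F12, 60F15.

*Key Words and Phrases:* Data-oriented penalty, GIC, Least squares, Linear regression, Model selection, Strong consistency.

## 1 Introduction

Let the observations follow the regression model

$$y_n=X_n\beta+\boldsymbol e_n, \tag{1.1}$$

where $X_n$ is a nonrandom $n\times p$ matrix, $p\ge2$ is fixed, and $\boldsymbol e_n=(e_1,\dots,e_n)'$ has independent components with zero means. For $1\le k\le p$, the sub-model $M_k$ uses the first $k$ columns and has residual sum of squares $S_k$. The smallest true model is $M_{k_0}$, where $k_0$ is the largest $k$ with $\beta_k\ne0$, and $k_0=1$ if $\beta=0$. The general information criterion estimates $k_0$ by minimizing

$$S_k+kC_n,\qquad 1\le k\le p. \tag{1.2}$$

Strong consistency for prescribed sequences $C_n$ has been studied by Hannan and Quinn (1979) for autoregression, and by Rao and Wu (1989) and Suzuki (2010) for regression. Pötscher (1989) gave sufficient conditions for nonstationary and stochastic regressors. For error probabilities, see Bai, Krishnaiah and Zhao (1989) and Shao (1998). Much recent work concerns growing dimension; see Kim, Kwon and Choi (2012), Bai, Choi, Fujikoshi and Hu (2023), and Zhang, Liu and Yang (2026).

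Rao and Wu (1989) proposed computing $C_n$ from the data. Bai, Rao and Wu (1997, Theorem 3.1), cited below as BRW, proved the strong consistency of such a penalty. They assume that

$$a_1n\le\lambda_{\min}(X_n'X_n)\le\lambda_{\max}(X_n'X_n)\le a_2n\quad\text{for large }n,\qquad a_1>0. \tag{1.3}$$

They also require a condition on the third powers of the design entries, bounded third moments of the errors, and variances bounded away from zero. Under these assumptions the fixed choice $C_n=\sqrt n$ is strongly consistent too, and their evidence for an advantage of using the data comes from simulation. They note that the optimal choice of $C_n$ is an open problem.

For arbitrary designs, the closest results concern estimation. Lai, Robbins and Wei (1979) and Chen, Lai and Wei (1981) obtained almost sure upper bounds on the error of least squares. Lai and Wei (1982) obtained a law of the iterated logarithm under a negligibility condition on the weights. These are sufficient conditions. Lemma 2.1 below gives necessary and sufficient conditions for such a bound to hold for all independent errors with bounded $r$th moments.

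With this lemma we determine exactly when the conclusion of the BRW theorem can be achieved, for every $r\ge2$. The answer is simplest for $r=2$. Let $d_{kn}$ be the squared distance of the $k$th column of $X_n$ from the span of the preceding columns. Some data-oriented penalty is strongly consistent for all $\beta$ and all errors with bounded variances if and only if $d_{kn}\to\infty$ for $k\ge2$ and

$$\sum_n\frac{d_{ln}-d_{l,n-1}}{d_{ln}\,d_{kn}}<\infty\qquad\text{for }2\le k<l\le p. \tag{1.4}$$

For a nonrandom penalty with this property to exist, the series must converge for $k>l$ as well. We also construct a penalty with an optimality property. If the $d_{kn}$, $k\ge2$, diverge and the variances are bounded, then almost surely for large $n$ it fails only when every possible value of the penalty fails.

Section 2 contains the strong law and the results for fixed penalties. The new penalty and the main theorem are in Section 3. Section 4 treats the leave-one-out rule, Section 5 compares the penalties on three designs, and Section 6 discusses the scope of the results. Auxiliary lemmas are in the Appendix.

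## 2 General Model Selection Criteria

Write $X_n=(x_{1n}\cdots x_{pn})=(x^{(1)}\cdots x^{(n)})'$. The following assumptions are in force throughout.

ASSUMPTION 1. The rows $x^{(1)},x^{(2)},\dots$ form a fixed sequence, and $X_n$ has rank $p$ for $n\ge n_0$.

ASSUMPTION 2. For a given $r\ge2$, the error sequence belongs to the class $\mathcal E_r$ of independent sequences with $Ee_i=0$ and $\sup_iE|e_i|^r<\infty$.

We regard an $n$-vector $v$ as a sequence $v(1),v(2),\dots$ that vanishes after its $n$th term. Let $P_{kn}$ be the orthogonal projection onto the span of $x_{1n},\dots,x_{kn}$, with $P_{0n}=0$. Put

$$z_{kn}=(I-P_{k-1,n})x_{kn},\qquad d_{kn}=\|z_{kn}\|^2,\qquad u_{kn}=z_{kn}/\sqrt{d_{kn}},\qquad \xi_{kn}=u_{kn}'\boldsymbol e_n,$$

where $u_{kn}=0$ if $d_{kn}=0$. By Lemma A.1, the sequence $d_k=(d_{kn})$ is nondecreasing. For $k\ge2$ let $T_k=S_{k-1}-S_k=(u_{kn}'y_n)^2$. Then

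$$T_k=(\beta_k\sqrt{d_{kn}}+\xi_{kn})^2\qquad\text{for }k\ge k_0. \tag{2.1}$$

For $C\ge0$, let $\hat k_n(C)$ be the smallest minimizer of $S_k+kC$. Define

$$\Delta_{1h}=\min_{1\le q<h}\frac{S_q-S_h}{h-q},\qquad \Delta_{2h}=\max_{h<q\le p}\frac{S_h-S_q}{q-h},$$

with $\Delta_{11}=\infty$ and $\Delta_{2p}=0$. Then

$$\hat k_n(C)=h\iff\Delta_{2h}\le C<\Delta_{1h}. \tag{2.2}$$

For $h\ge2$ and $h<p$, respectively,

$$\frac{T_h}{p}\le\Delta_{1h}\le T_h,\qquad \max\Big\{T_{h+1},\ \frac1p\max_{l>h}T_l\Big\}\le\Delta_{2h}\le\max_{l>h}T_l. \tag{2.3}$$

A *penalty* is a sequence of nonnegative measurable functions $C_n$ of $y_n$, which may depend on the design. It is *strongly consistent on* $\mathcal E_r$ if, for every $\beta$ and every error sequence in $\mathcal E_r$, almost surely $\hat k_n(C_n)=k_0$ for all large $n$. It is *residual-based* if it depends on $y_n$ only through $(I-P_{pn})y_n$. Nonrandom penalties and their products with $S_p/(n-p)$ are residual-based.

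For $n>n_0$ put

$$\rho_{ln}=1-\frac{d_{l,n-1}}{d_{ln}},\qquad L_{ln}=1+\sum_{n_0<m\le n}\rho_{lm}.$$

Let $c=(c_n)_{n\ge n_0}$ be positive, nondecreasing and unbounded. We say that **condition $H_r(l,c)$** holds if

$$\log L_{ln}=o(c_n) \tag{H1}$$

and

$$\sum_{i=1}^\infty\ \sup_{n\ge n_0}\frac{|u_{ln}(i)|^r}{c_n^{r/2}}<\infty. \tag{H2}$$

The first theorem gives the benchmark against which data-oriented penalties will be compared.

THEOREM 2.1. *(a) A positive, nondecreasing, nonrandom sequence $C=(C_n)$ is strongly consistent on $\mathcal E_r$ if and only if $C_n\to\infty$ and, for $2\le k\le p$, $C_n=o(d_{kn})$ and $H_r(k,C)$ holds.*

*(b) The following statements are equivalent.*

1. *Some nonrandom penalty is strongly consistent on $\mathcal E_r$.*
2. *Some residual-based penalty is strongly consistent on $\mathcal E_r$.*
3. *For all $k,l\in\{2,\dots,p\}$, $d_{kn}\to\infty$ and $H_r(l,d_k)$ holds.*

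This theorem and the main theorem both rest on the following strong law.

LEMMA 2.1. *Suppose that $d_{ln}\to\infty$, and let $c$ be positive, nondecreasing and unbounded. Then*

$$\xi_{ln}^2=o(c_n)\quad\text{a.s.} \tag{2.4}$$

*for every error sequence in $\mathcal E_r$ if and only if $H_r(l,c)$ holds. If (H1) fails, then (2.4) fails for standard normal errors. If (H2) fails, then (2.4) fails for some symmetric errors in $\mathcal E_r$ with $Ee_i^2\ge1$. Moreover,*

$$H_r(l,c)\ \text{with }r=2\iff\sum_{n>n_0}\rho_{ln}/c_n<\infty. \tag{2.5}$$

The sufficiency of the series in (2.5) for (2.4) is essentially due to Lai, Robbins and Wei (1979).

PROOF. We drop the index $l$. The letter $K$ denotes constants that do not depend on $i$, $j$ or $n$.

*Step 1: blocks.* Let $B_1,B_2,\dots$ be the successive nonempty sets among $\{n\ge n_0:4^s\le d_n<4^{s+1}\}$, $s\in\mathbb Z$. Put $n_j=\min B_j$ and $\gamma_j=c_{n_j}$.

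The sum of $\rho_n$ over a block is at most 4, since the first term is at most 1 and the others add up to at most 3. Also $d_{n_{j+2}}>4d_{n_j}$, so

$$\sum_{n_j<n\le n_{j+2}}\rho_n\ge1-\frac{d_{n_j}}{d_{n_{j+2}}}\ge\frac34 .$$

Thus $L_n$ is of exact order $j$ for $n\in B_j$. Since $c$ is nondecreasing,

$$\text{(H1)}\iff\log j=o(\gamma_j),\qquad\qquad \sum_n\frac{\rho_n}{c_n}<\infty\iff\sum_j\frac1{\gamma_j}<\infty. \tag{2.6}$$

Put

$$a_n(i)=u_n(i)/\sqrt{c_n},\qquad A_j(i)=\max_{n\in B_j}|a_n(i)|,\qquad A(i)=\sup_jA_j(i).$$

Then (H2) says that $\sum_iA(i)^r<\infty$, and (2.4) says that $\sum_ia_n(i)e_i\to0$ a.s. Lemmas A.1 and A.2 give

$$\sum_jA_j(i)^2\le\frac{16}{\gamma_1},\qquad\sum_iA_j(i)^2\le\frac K{\gamma_j}. \tag{2.7}$$

For independent centered variables $\eta_i$ with variances at most $\sigma^2$, Lemma A.2 also gives

$$E\max_{n\in B_j}\Big(\sum_ia_n(i)\eta_i\Big)^2\le\frac{K\sigma^2}{\gamma_j}. \tag{2.8}$$

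*Step 2: proof of (2.5), and sufficiency for $r=2$.* Suppose that $\sum_j1/\gamma_j<\infty$. Summing (2.8) over $j$ with $\eta_i=e_i$ proves (2.4). By (2.7), $\sum_iA(i)^2<\infty$. Monotonicity gives $j=o(\gamma_j)$, so (H1) holds as well.

Conversely, suppose that $\sum_iA(i)^2<\infty$. Let $t_j$ be the least $t$ with $\sum_{i\le t}u_{n_j}(i)^2\ge1/2$, and let $I_j=[t_j,n_j]$. Then $\sum_{i\in I_j}u_{n_j}(i)^2\ge1/2$.

We show that these intervals have bounded overlap. If $t\in I_j$, the vector $u_{n_j}1_{[1,t]}$ lies in the span of $x_{1t},\dots,x_{lt}$, and the rest of $u_{n_j}$ is orthogonal to that span. Hence $\|P_{lt}u_{n_j}\|^2\ge1/2$. Applying Lemma A.1(b) to an orthonormal basis of the span gives $\sum_j\|P_{lt}u_{n_j}\|^2\le16l$. So each $t$ belongs to at most $32l$ intervals, and

$$\sum_j\frac1{2\gamma_j}\le\sum_j\sum_{i\in I_j}A(i)^2\le32l\sum_iA(i)^2<\infty .$$

Together with (2.6), this proves (2.5).

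*Step 3: sufficiency for $r>2$.* Let $\mu_j=\max_iA_j(i)>0$. By (H2) and (2.7),

$$\sum_j\mu_j^{r+2}\le\sum_iA(i)^r\sum_jA_j(i)^2<\infty,\qquad\qquad\sum_iA_j(i)^r\le K\mu_j^{r-2}. \tag{2.9}$$

Put $\theta=(r-2)/(2r)$ and $F_{ij}=\{A_j(i)|e_i|>\mu_j^\theta\}$. Decompose

$$e_i=e_i1_{F_{ij}}-E(e_i1_{F_{ij}})+\eta_{ij},$$

where $\eta_{ij}$ is $e_i1_{F_{ij}^c}$ minus its mean. We bound the contribution of each part to $\sum_ia_n(i)e_i$, uniformly over $n\in B_j$.

Markov's inequality and (2.9) give $\sum_iP(F_{ij})\le K\mu_j^{(r-2)/2}$. Fix an integer $N$ with $N(r-2)/2\ge r+2$. By independence, the probability that at least $N$ of the events $F_{ij}$, $i\ge1$, occur is at most $(K\mu_j^{(r-2)/2})^N$. This is summable in $j$. Hence, almost surely for large $j$, the first part contributes at most $N\max_iA_j(i)|e_i|$. This bound tends to zero, because $A(i)e_i\to0$ a.s. by (H2), while $A_j(i)\le\min\{A(i),\gamma_j^{-1/2}\}$.

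The second part contributes at most

$$\mu_j^{-\theta(r-1)}\sum_iA_j(i)^rE|e_i|^r\le K\mu_j^{r-2-\theta(r-1)}\to0 .$$

For the third part, let $Z_j=\max_{n\in B_j}|\sum_ia_n(i)\eta_{ij}|$, and let $\sigma^2>0$ bound the error variances. By (2.8), $EZ_j\to0$. Each summand is bounded by $2\mu_j^\theta$, and each sum has variance at most $\sigma^2/\gamma_j$. For $0<\varepsilon\le1$ and large $j$, Lemma A.4(a) yields

$$P(Z_j\ge EZ_j+\varepsilon)\le\exp\Big(-\frac{\varepsilon^2}{2\sigma^2/\gamma_j+14\mu_j^\theta}\Big)\le e^{-\varepsilon^2\gamma_j/(4\sigma^2)}+e^{-\varepsilon^2\mu_j^{-\theta}/28}.$$

Both terms are summable, by (2.6) and (2.9). Thus $Z_j\to0$ a.s., and (2.4) follows.

*Step 4: necessity of (H1).* Suppose that (2.4) holds for standard normal errors. By Lemma A.1(a), the variables

$$\zeta_j=(z_{n_j}-z_{n_{j-2}})'\boldsymbol e_{n_j}\big/\sqrt{d_{n_j}},\qquad j=4,6,8,\dots,$$

are independent and normal, with variances in $[3/4,1]$. Also $|\zeta_j|\le|\xi_{n_j}|+|\xi_{n_{j-2}}|=o(\sqrt{\gamma_j})$ a.s. The second Borel–Cantelli lemma gives $\sum_{j\text{ even}}e^{-\varepsilon\gamma_j}<\infty$ for every $\varepsilon>0$. The terms are nonincreasing, so $je^{-\varepsilon\gamma_j}\to0$. Hence $\log j=o(\gamma_j)$.

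*Step 5: necessity of (H2).* Suppose that $\sum_iA(i)^r=\infty$. Since $a_n(i)=0$ for $n<i$ and $|a_n(i)|\le c_n^{-1/2}$, we have $A(i)\to0$. For the same reasons, a positive $A(i)$ equals $|a_{n(i)}(i)|$ for some $n(i)\ge i$.

Take $e_i=\epsilon_iw_i$, where all the variables are independent and the $\epsilon_i$ are symmetric signs. If $0<A(i)<1$, let $w_i=1/A(i)$ with probability $A(i)^r$ and $w_i=1$ otherwise. For the remaining $i$ let $w_i=1$. Then $Ee_i^2\ge1$ and $E|e_i|^r\le2$.

Almost surely $w_iA(i)=1$ for infinitely many $i$. Condition on $(w_i)$ and take such an index $i\ge N$. Changing the sign $\epsilon_i$ changes $\xi_{n(i)}/\sqrt{c_{n(i)}}$ by 2. Therefore

$$P\Big(\sup_{n\ge N}|\xi_n|/\sqrt{c_n}\ge1\Big)\ge\frac12\qquad\text{for every }N\ge n_0,$$

and (2.4) fails. ∎

If $d_{kn}\to\infty$, then $\sum_n\rho_{kn}/d_{kn}\le1/d_{kn_0}$. Lemma 2.1 therefore gives, for all errors in $\mathcal E_2$,

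$$\xi_{kn}^2=o(d_{kn})\quad\text{a.s.} \tag{2.10}$$

PROOF OF THEOREM 2.1. (a) Under the stated conditions, (2.1) and Lemma 2.1 give $T_l=o(C_n)$ a.s. for $l>k_0$, and $T_{k_0}/C_n\to\infty$ a.s. if $k_0\ge2$. Consistency follows from (2.2) and (2.3).

Conversely, let $C$ be strongly consistent and let $2\le k\le p$. Taking $k_0=k-1$ shows that $\xi_{kn}^2\le C_n$ eventually, a.s. The errors may be multiplied by any large constant, so $\xi_{kn}^2=o(C_n)$ a.s. Normal errors then show that $C_n\to\infty$. Taking $k_0=k$ gives $\sqrt{C_n}\le|\beta_k|\sqrt{d_{kn}}+o(\sqrt{C_n})$ for every $\beta_k\neq0$. Thus $C_n=o(d_{kn})$, and Lemma 2.1 gives $H_r(k,C)$.

(b) Clearly 1 implies 2. Assume 2. By Lemma A.3(a), $d_{kn}\to\infty$ for $k\ge2$. For a given error sequence, $C_n$ is the same random variable whatever the value of $\beta$. Taking first $k_0=l-1$ and then $k_0=k$, we obtain

$$\xi_{ln}^2\le C_n<(\beta_k\sqrt{d_{kn}}+\xi_{kn})^2\quad\text{eventually, a.s.}$$

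Use (2.10) and let $\beta_k\to0$ along a sequence. This gives $\xi_{ln}^2=o(d_{kn})$ a.s., and Lemma 2.1 yields 3.

Assume 3 and put $\Lambda_n=\min_{k\ge2}d_{kn}$. Then $H_r(l,\Lambda)$ holds for all $l\ge2$. By (H1) and dominated convergence, there are integers $n_0<\nu_1<\nu_2<\cdots$ such that, for all $l\ge2$,

$$\sup_{n\ge\nu_j}\frac{\log L_{ln}}{\Lambda_n}\le j^{-2},\qquad\sum_i\sup_{n\ge\nu_j}\frac{|u_{ln}(i)|^r}{\Lambda_n^{r/2}}\le2^{-j}.$$

Let $C_n'=\Lambda_n$ for $n<\nu_1$ and $C_n'=\Lambda_n/j$ for $\nu_j\le n<\nu_{j+1}$. Put $C_n=\max_{n_0\le m\le n}C_m'$. Then $C_n=o(\Lambda_n)$. Condition (H1) holds for $C$, and this forces $C_n\to\infty$. Condition (H2) holds because $\sum_jj^{r/2}2^{-j}<\infty$. Part (a) now gives 1. ∎

## 3 Data-Oriented Penalty Criteria

A residual-based penalty must exceed the noise in every variable and stay below the signal in every variable. By (2.2), less is needed: the penalty has only to separate the last true variable from those that follow it. A penalty that depends on the fitted signal can take advantage of this.

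BRW compute the midpoint of the interval in (2.2) for each $h$ from artificial responses. They average these midpoints and divide by a factor of order $\sqrt n$. We keep their idea of using the midpoint, but compute it from the observed responses at one preliminary value of $h$. That value is obtained from medians of independent estimates, a device going back to Nemirovsky and Yudin (1983); see Hsu and Sabato (2016) for its use in regression.

For a finite set $B$ of observations, let $d_k(B)$ be the analogue of $d_{kn}$ computed from the rows in $B$. The penalty is constructed as follows.

1. For each $m\ge1$, choose from the design alone $m$ disjoint finite groups of observations, each satisfying $d_k(B)\ge m$ for $2\le k\le p$. Let $N_m$ be the largest index used. If no such groups exist, put $N_m=\infty$.

2. For $2\le k\le p$, fit $M_k$ by least squares to each group. Let $b_{km}$ be the median of the $m$ estimates of the $k$th coefficient.

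3. Let $h_m$ be the largest $k\ge2$ with $|b_{km}|>m^{-1/4}$. If there is none, put $h_m=1$.

4. At sample size $n$, let $m(n)=\max\{m:N_m\le n\}$ and $h=h_{m(n)}$. If this set is empty, put $h=p$.

5. Define
$$\hat C_n=\begin{cases}(\Delta_{1h}+\Delta_{2h})/2,&h\ge2,\\ 2\Delta_{21},&h=1.\end{cases}$$

REMARK 3.1. If $d_{kn}\to\infty$ for $k\ge2$, Lemma A.3(b) shows that consecutive runs of observations can serve as groups. Then every $N_m$ is finite and $m(n)\to\infty$. The construction uses neither $r$ nor any bound on the moments or the coefficients.

The following is our main result.

THEOREM 3.1. *For every design satisfying Assumption 1 and every $r\ge2$, the following statements are equivalent.*

1. *Some penalty is strongly consistent on $\mathcal E_r$.*
2. *The penalty $\hat C_n$ is strongly consistent on $\mathcal E_r$.*
3. *$d_{kn}\to\infty$ for $2\le k\le p$, and $H_r(l,d_k)$ holds for $2\le k<l\le p$.*

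*For $r=2$, the conditions $H_r(l,d_k)$ in statement 3 are equivalent to (1.4). The equivalences remain true if $\mathcal E_r$ is restricted to errors whose variances are bounded away from zero.*

With $r=3$, the restricted class is exactly the error class of BRW. We first examine the preliminary value $h_m$.

LEMMA 3.1. *Suppose that $d_{kn}\to\infty$ for $k\ge2$ and that $Ee_i^2\le\sigma^2$. If $k_0=1$ or $|\beta_{k_0}|>2m^{-1/4}$, then*

$$P(h_m\ne k_0)\le p\,(4\sigma^2/\sqrt m)^{m/2}.$$

*Consequently, almost surely $h_{m(n)}=k_0$ for all large $n$.*

PROOF. Let $k\ge\max(2,k_0)$. The $m$ estimates of $\beta_k$ are independent and unbiased, with variances at most $\sigma^2/m$. Each misses $\beta_k$ by more than $m^{-1/4}$ with probability at most $\sigma^2/\sqrt m$. Their median does so only if at least $m/2$ of them do, which has probability at most $2^m(\sigma^2/\sqrt m)^{m/2}$. If none of these medians misses, then $h_m=k_0$. The bound is summable in $m$, and $m(n)\to\infty$. ∎

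Let $W_n$ be the event that no number $C\ge0$ gives $\hat k_n(C)=k_0$. By (2.2), $W_n=\{\Delta_{2k_0}\ge\Delta_{1k_0}\}$. The definition of $\hat C_n$ gives, whenever $m(n)$ is defined,

$$W_n\subset\{\hat k_n(\hat C_n)\ne k_0\}\subset W_n\cup\{h_{m(n)}\ne k_0\}. \tag{3.1}$$

PROOF OF THEOREM 3.1. Clearly 2 implies 1.

Assume 1. By Lemma A.3(a), $d_{kn}\to\infty$ for $k\ge2$. Fix $2\le k<l\le p$ and take $k_0=k$. Almost surely $W_n$ fails for all large $n$. By (2.1) and (2.3),

$$\xi_{ln}^2\le p\Delta_{2k}<p\Delta_{1k}\le p(\beta_k\sqrt{d_{kn}}+\xi_{kn})^2\quad\text{eventually, a.s.}$$

With (2.10), this gives $\limsup\xi_{ln}^2/d_{kn}\le p\beta_k^2$ a.s. The left side does not involve $\beta$, so it is zero a.s. Lemma 2.1 yields $H_r(l,d_k)$, which proves 3. The counterexamples in Lemmas 2.1 and A.3 have variances at least one, so this implication also holds for the restricted class.

Assume 3. If $k_0=1$, then $W_n$ is empty. If $k_0\ge2$, then (2.1), (2.10) and Lemma 2.1 give

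$$T_{k_0}/d_{k_0n}\to\beta_{k_0}^2>0,\qquad T_l/d_{k_0n}\to0\quad(l>k_0),\qquad\text{a.s.}$$

By (2.3), $W_n$ occurs only finitely often, a.s. Statement 2 follows from (3.1) and Lemma 3.1. The assertion for $r=2$ is (2.5). ∎

COROLLARY 3.1. *Suppose that $d_{kn}\to\infty$ for $k\ge2$ and that, for some $\delta>0$ and all large $n$,*

$$d_{kn}\ge(\log d_{ln})^{1+\delta},\qquad2\le k<l\le p.$$

*Then $\hat C_n$ is strongly consistent on $\mathcal E_2$. In particular, this is true under (1.3) alone.*

PROOF. The tail of the series (1.4) is bounded by a tail of $\int dx/(x\log^{1+\delta}x)$. Under (1.3) we have $a_1n\le d_{kn}\le a_2n$. ∎

REMARK 3.2. BRW state their theorem for the criterion $S_k+kC_nS_p/(n-p)$. Theorem 3.1 holds in that form too. Necessity is immediate, since this criterion is a case of (1.2).

For sufficiency, take $C_n=(n-p)\hat C_n/S_p$ when $S_p>0$, and $C_n=0$ otherwise. Since $S_p$ is nondecreasing in $n$, the only case left to consider is that $S_p=0$ for all $n$. Then $\boldsymbol e_n=X_nb$ with $b$ not depending on $n$. Applying (2.10) successively to $k=p,\dots,2$ gives $b_k=0$ and $\xi_{kn}=0$, almost surely on this event. The zero penalty then selects $k_0$.

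The next theorem shows in what sense $\hat C_n$ is optimal. Every penalty fails on $W_n$, even one chosen with knowledge of $\beta$ and of the errors.

THEOREM 3.2. *(a) Suppose that $d_{kn}\to\infty$ for $k\ge2$ and that the errors belong to $\mathcal E_2$. Then almost surely, for all large $n$, $\hat k_n(\hat C_n)\ne k_0$ if and only if $W_n$ occurs.*

*(b) Suppose that (1.3) holds and $\sup_i\|x^{(i)}\|<\infty$. Then the groups can be chosen with $N_m=O(m^2)$. With this choice, for each $\beta$ and $\tau>0$ and all large $n$,*

$$P(W_n)\le P\{\hat k_n(\hat C_n)\ne k_0\}\le P(W_n)+e^{-\sqrt n}=O(n^{1-r}),$$

*uniformly over errors in $\mathcal E_r$ with $\sup_iE|e_i|^r\le\tau^r$.*

PROOF. Part (a) follows from (3.1) and Lemma 3.1.

For (b), let $\|x^{(i)}\|\le R$. Partition the ball of radius $R$ into a finite number $Q$ of cells of diameter at most $a_1/(4R)$. If a cell contains $t$ of the first $n$ rows, give $\lfloor t/m\rfloor$ of them to each of the $m$ groups.

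Within a cell, the matrices $x^{(i)}x^{(i)\prime}$ differ in norm by at most $a_1/2$. Hence the Gram matrix of each group differs from $X_n'X_n/m$ in norm by at most $a_1n/(2m)+QR^2$. Its smallest eigenvalue is therefore at least $a_1n/(2m)-QR^2$. This is at least $m$ when $n=Km^2$ and $K$ is a sufficiently large integer. Thus $N_m\le Km^2$ and $m(n)\ge\lfloor\sqrt{n/K}\rfloor$. Lemma 3.1 and (3.1) now give the two inequalities.

It remains to bound $P(W_n)$ when $k_0\ge2$. Put $\varepsilon=|\beta_{k_0}|\sqrt{a_1}/(3\sqrt p)$. By (2.1) and (2.3), $W_n$ implies $\max_k|\xi_{kn}|>\varepsilon\sqrt n$. Since $u_{kn}$ is a unit vector in the column space of $X_n$,

$$u_{kn}(i)^2\le x^{(i)\prime}(X_n'X_n)^{-1}x^{(i)}\le R^2/(a_1n).$$

Lemma A.4(b) gives $P(|\xi_{kn}|>\varepsilon\sqrt n)=O(n^{1-r})$, with the stated uniformity. ∎

## 4 Extension to All Sub-Models

To choose among all $2^p$ sub-models, Rao and Wu (1989) and BRW use a leave-one-out rule. Let $S_{-k}$ be the residual sum of squares when only the $k$th variable is omitted. The rule is

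$$\text{retain variable }k\iff S_{-k}-S_p>C_n. \tag{4.1}$$

Strong consistency now means that the retained set is eventually $\{k:\beta_k\ne0\}$, a.s. Define $d^*_{kn}$, $\xi^*_{kn}$ and $H_r^*(k,c)$ as in Section 2, after moving column $k$ to the last position. Then $1/d_{kn}^*$ is the $k$th diagonal element of $(X_n'X_n)^{-1}$, and

$$S_{-k}-S_p=(\beta_k\sqrt{d^*_{kn}}+\xi^*_{kn})^2. \tag{4.2}$$

For this rule, use of the data does not enlarge the class of admissible designs.

THEOREM 4.1. *Under Assumption 1 and for $r\ge2$, the following statements are equivalent.*

1. *Some penalty makes (4.1) strongly consistent on $\mathcal E_r$.*
2. *Some nonrandom penalty does so.*
3. *For all $k,l\in\{1,\dots,p\}$, $d^*_{kn}\to\infty$ and $H_r^*(l,d_k^*)$ holds.*

PROOF. Assume 1. If $d^*_{kn}$ were bounded, Lemma A.3(a) would give a vector $b$ with $b_k=1$ such that $\beta=0$ and $\beta=b$ generate equivalent laws under normal errors. This contradicts 1, so $d_{kn}^*\to\infty$.

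Now let $\beta_k$ be the only nonzero coefficient. For $l\ne k$, (4.2) gives

$$(\xi^*_{ln})^2\le C_n<(\beta_k\sqrt{d^*_{kn}}+\xi^*_{kn})^2\quad\text{eventually, a.s.}$$

Using (2.10) and letting $\beta_k\to0$, we obtain $(\xi^*_{ln})^2=o(d^*_{kn})$ a.s. For $l=k$ this is (2.10) itself. Lemma 2.1 yields 3.

Assume 3. The construction in the proof of Theorem 2.1(b), applied to the starred quantities, gives a nonrandom $C_n=o(\min_kd^*_{kn})$ satisfying $H_r^*(l,C)$ for all $l$. Then $(\xi^*_{ln})^2=o(C_n)$ a.s., and (4.2) gives 2. Finally, 2 implies 1. ∎

## 5 Comparison of the Penalties

We first write the BRW penalty in the form (1.2). Take the least squares estimate $\tilde\beta$ as their initial estimate. For their constant $\kappa>0$, put $\bar\beta_k=\operatorname{sign}(\tilde\beta_k)\max(|\tilde\beta_k|,\kappa)$. Since the residuals are orthogonal to the columns of $X_n$, their penalty per variable is

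$$C_n^{\rm BRW}=\frac1{2p\,(1+\sqrt{\lfloor n/100\rfloor})}\sum_{h=1}^p\ \min_{0\le q<h}\frac{\|(I-P_{qn})\sum_{k\le h}\bar\beta_kx_{kn}\|^2}{h-q}. \tag{5.1}$$

We allow $q=0$ so that the term with $h=1$ is defined.

EXAMPLE 1 (use of the data is necessary). Let $x^{(i)}=(1,\,2^i,\,(-1)^ii^{-1/2})'$. Then $d_{2n}\sim4^{n+1}/3$ and $d_{3n}\le1+\log n$. No sequence $(-1)^ii^{-1/2}-b_1-b_22^i$ is square summable, so $d_{3n}\to\infty$ by Lemma A.3(a). The series (1.4) is bounded by $\sum_n1/d_{2n}$. Thus $\hat C_n$ is strongly consistent on $\mathcal E_2$.

On the other hand, $\rho_{2n}\to3/4$, so $\log L_{2n}\sim\log n$. Hence (H1) fails for $l=2$ and $c=d_3$. By the proof of Theorem 2.1(b), no nonrandom or residual-based penalty is strongly consistent for all $\beta$, even with standard normal errors.

Now interchange the last two columns. The projection of $(2^i)_{i\le n}$ onto the first two columns has squared norm $o(4^n)$, because the inner products are $O(2^n)$ and the smallest eigenvalue of their Gram matrix diverges. So $d_{3n}\sim4^{n+1}/3$, while $d_{2n}\le1+\log n$. By Theorem 3.1, no penalty at all is strongly consistent on any $\mathcal E_r$.

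EXAMPLE 2 (quadratic regression). Let $x^{(i)}=(1,i,i^2)'$, so that $d_{2n}$ and $d_{3n}$ have exact orders $n^3$ and $n^5$. Corollary 3.1 applies to $\hat C_n$.

Let the errors be normal and $k_0=2$. The term $h=3$ of the sum in (5.1) is at least $\kappa^2d_{3n}/3$. Thus $C_n^{\rm BRW}$ is at least of order $n^{9/2}$, whereas $T_2=O(n^3)$ a.s. The BRW rule therefore misses the true model for all large $n$, a.s.

EXAMPLE 3 (error probabilities). Let $p=3$, let the rows run periodically through the four vectors $(1,\pm1,\pm1)$, and let $n$ be a multiple of 4. Then $X_n'X_n=nI$. Take $\beta=(1,1,0)'$. The true model is selected exactly when

$$\xi_{3n}^2\le C_n<(\sqrt n+\xi_{2n})^2. \tag{5.2}$$

We bound from below the largest error probability over errors with $Ee_i^2\ge1$ and $E|e_i|^r\le2$.

Given $A\ge\sqrt n$, let the $e_i$ be symmetric, with $|e_i|=A$ with probability $A^{-r}$ and $|e_i|=1$ otherwise. Consider the event that:

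- exactly one error has absolute value $A$;
- that error contributes $-A/\sqrt n$ to $\xi_{2n}$;
- the other errors together contribute at most 2 in absolute value to each of $\xi_{1n},\xi_{2n},\xi_{3n}$.

By independence and Chebyshev's inequality, its probability is at least

$$nA^{-r}(1-1/n)^{n-1}\cdot\tfrac12\cdot\tfrac14\ge nA^{-r}/22 .$$

First take $A=n>16$. On this event (5.2) is impossible. So every penalty has worst-case error probability at least $n^{1-r}/22$, and the order in Theorem 3.2(b) cannot be improved.

Next let $0\le c_n=o(n)$ be nonrandom, and take $A=\sqrt n(\sqrt{c_n}+3)$. On the event, $\xi_{3n}^2>c_n$ and $\|\tilde\beta-\beta\|^2\le3(\sqrt{c_n}+5)^2/n\to0$. Any penalty that is at most $c_n$ there has error probability at least

$$n^{1-r/2}(\sqrt{c_n}+3)^{-r}/22,$$

which is of larger order than $n^{1-r}$. This covers every nonrandom penalty that is $o(n)$.

It also covers (5.1), since $C_n^{\rm BRW}\le10\sqrt n(\|\tilde\beta\|^2+3\kappa^2)$. Taking $c_n=30(1+\kappa^2)\sqrt n$ gives a lower bound of order $n^{1-3r/4}$. For third moments, the worst-case error probability is thus at least of order $n^{-5/4}$ with the BRW penalty. With $\hat C_n$ and the groups of Theorem 3.2(b), it has the optimal order $n^{-2}$.

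## 6 Discussion and Conclusions

Theorem 3.1 replaces the design assumptions of BRW by a necessary and sufficient condition. It allows second moments in place of third moments, and it needs no lower bound on the variances. Examples 1 and 3 prove two advantages of a data-oriented penalty over a fixed one in the nested problem: it is consistent for more designs, and its worst-case error probability can be of smaller order.

The necessity statements concern criteria with one common penalty per variable, and consistency over the whole class $\mathcal E_r$. Other rules need less. Both $h_{m(n)}$ and a rule that compares each $T_k$ with its own threshold $\sqrt{d_{kn}}$ are strongly consistent as soon as $d_{kn}\to\infty$ for $k\ge2$. The latter fact already follows from Lai, Robbins and Wei (1979). The conditions $H_r(l,d_k)$ are therefore the exact cost of using the form (1.2).

We have not treated growing $p$, infinite variances, or the criterion based on $\log S_k$. The penalty $\hat C_n$ was designed for its asymptotic properties, and we make no claim about its behavior in small samples.

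## 7 Appendix. Preliminary Lemmas

For $s\in\mathbb Z$ let $G_{ks}=\{n\ge1:4^s\le d_{kn}<4^{s+1}\}$. A supremum over an empty set is zero, and $z_{k0}=0$.

LEMMA A.1. *(a) The increments $z_{kn}-z_{k,n-1}$, $n\ge1$, are mutually orthogonal, with squared norms $d_{kn}-d_{k,n-1}$.*

*(b) For every $v\in\ell^2$,*

$$\sum_s\ \sup_{n\in G_{ks}}(u_{kn}'v)^2\le16\|v\|^2 .$$

PROOF. For $m\le n$, the vector $z_{kn}1_{[1,m]}-z_{km}$ lies in the span of $x_{1m},\dots,x_{k-1,m}$. Hence $z_{kn}'z_{km}=d_{km}$, which proves (a).

Let $V_s$ be the closed span of the increments with index in $G_{ks}$, and let $w_s$ be the norm of the projection of $v$ onto $V_s$. By (a), $\sum_sw_s^2\le\|v\|^2$. If $n\in G_{ks}$, then $z_{kn}$ is a sum over $t\le s$ of vectors in $V_t$ of norm at most $2^{t+1}$. Therefore

$$|u_{kn}'v|\le\sum_{t\le s}2^{t-s+1}w_t .$$

The coefficients add up to 4, so (b) follows from Young's convolution inequality. ∎

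The next proof proceeds by induction on the number of regressors, following the idea of Lai, Robbins and Wei (1979).

LEMMA A.2. *Let $U$ be a linear map from finitely supported sequences into an $L^2$ space, such that*

$$\big\|\max_n|U(v1_{[1,n]})|\big\|_2\le K\|v\|\quad\text{for all }v.$$

*Then, for all $k$, $N$ and $s$,*

$$\big\|\max_{n\le N}|Uz_{kn}|\big\|_2\le9^{k-1}K\sqrt{d_{kN}},\qquad\big\|\sup_{n\in G_{ks}}|Uu_{kn}|\big\|_2\le2\cdot9^{k-1}K .$$

*The hypothesis holds with $K=1$ for the identity map into $\ell^2$. It holds with $K=2\sigma$ for $Uv=\sum_iv(i)\eta_i$, where the $\eta_i$ are independent and centered with variances at most $\sigma^2$.*

PROOF. The assertion about the identity is immediate, and the one about random sums is Doob's inequality. For each $k$, the second bound follows from the first by the definition of $G_{ks}$ and monotone convergence.

We prove the first bound by induction on $k$. Put $v=z_{kN}$. For $n\le N$,

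$$z_{kn}=v1_{[1,n]}-P_{k-1,n}v=v1_{[1,n]}-\sum_{h<k}(u_{hn}'v)u_{hn}.$$

For $h<k$, the induction hypothesis and Lemma A.1(b) give

$$\big\|\max_{n\le N}|(u_{hn}'v)\,Uu_{hn}|\big\|_2^2\le\sum_s\sup_{n\in G_{hs}}(u_{hn}'v)^2\ \big\|\sup_{n\in G_{hs}}|Uu_{hn}|\big\|_2^2\le\big(8\cdot9^{h-1}K\|v\|\big)^2 .$$

Since $1+8\sum_{h<k}9^{h-1}=9^{k-1}$, the triangle inequality completes the induction. ∎

LEMMA A.3. *(a) If $d_{kn}$ is bounded, there is a vector $b$ with $b_k=1$, $b_h=0$ for $h>k$, and $\sum_i(x^{(i)\prime}b)^2<\infty$. Under standard normal errors, $\beta$ and $\beta+b$ then generate equivalent laws of the infinite response sequence. In particular, if $k\ge2$, no rule is strongly consistent for $k_0$ at every $\beta$.*

*(b) If $d_{kn}\to\infty$, then $d_k(\{N+1,\dots,n\})\to\infty$ for every fixed $N$.*

PROOF. Fix $N\ge0$, and suppose that the nondecreasing sequence $d_k(\{N+1,\dots,n\})$ is bounded by $K$. Restrict the infinite columns of the design to $i>N$. Let $x$ be the $k$th column and $V$ the span of the preceding ones. The sets

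$$\Big\{v\in V:\sum_{N<i\le n}(x(i)-v(i))^2\le K\Big\}$$

are nonempty, closed and decreasing in $n$. They are compact for large $n$, because restriction to $(N,n]$ is eventually injective on the finite-dimensional space $V$. A common point yields a vector $b$ as in (a), and the existence of such a $b$ implies that $d_{kn}$ is bounded. This proves (b), and the case $N=0$ proves the first assertion of (a).

A square summable shift of a standard normal sequence has an equivalent law (Kakutani, 1948). Finally, $\beta=(1,0,\dots,0)'$ and $\beta+b$ have different values of $k_0$ when $k\ge2$. ∎

LEMMA A.4. *Let $\eta_1,\dots,\eta_N$ be independent with zero means, and let $x>0$.*

*(a) Let $Z=\max_{a\in\mathcal A}|\sum_ia(i)\eta_i|$ for a finite set $\mathcal A\subset\mathbb R^N$. If $|a(i)\eta_i|\le b$ and $\sum_ia(i)^2E\eta_i^2\le V$ for all $a\in\mathcal A$ and all $i$, then*

$$P(Z\ge EZ+x)\le\exp\Big(-\frac{x^2}{2V+4bEZ+3bx}\Big).$$

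*(b) For $r\ge2$ there is a constant $K_r$ such that*

$$P\Big(\Big|\sum_i\eta_i\Big|\ge x\Big)\le K_rx^{-r}\sum_iE|\eta_i|^r+2\exp\Big(-\frac{x^2}{K_r\sum_iE\eta_i^2}\Big).$$

Part (a) is Talagrand's inequality in the form of Klein and Rio (2005, Theorem 1.1). Part (b) is the Fuk–Nagaev inequality; see Nagaev (1979, Corollary 1.8).
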